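# A SHORT PROOF OF WEAK CONVERGENCE FOR MANN'S ALGORITHM WITH POTENTIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, and suppose that $T$ has a fixed point. H. K. Xu proved that Mann's algorithm converges weakly to a fixed point of $T$ when its stepsizes minimize either of two potentials of Magnanti and Perakis. We give a short direct proof under the same hypotheses. Up to an additive constant, each potential majorizes the energy $\|x-Tx\|^2+\mu\|x-p\|^2$ along the search segment, where $p$ is any fixed point and $\mu>0$ is an explicit constant. The theorem follows, for both potentials at once, from the decrease of this energy. The same inequality gives $\|x_n-Tx_n\|=o(n^{-1/2})$.

*Mathematics Subject Classification*: 47H09, 47J25.

*Key words and phrases*: Nonexpansive mapping, Mann's algorithm, Line search, Potential optimization, Variational inequality.

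## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:K\to H$. The variational inequality problem (VIP) asks for a point $p\in K$ with

$$\langle f(p),x-p\rangle\ge 0,\quad x\in K. \tag{1.1}$$

Its solutions are the fixed points of $P_K(I-\lambda f)$, where $P_K$ is the metric projection onto $K$ and $\lambda>0$. For suitable $f$ and $\lambda$ (see Section 4), this leads to the fixed point problem for a mapping $T:K\to K$ that is nonexpansive:

$$\|Tx-Ty\|\le\|x-y\|,\quad x,y\in K. \tag{1.2}$$

For such a mapping, denote its fixed point set by $\mathrm{Fix}(T)$ and put

$$V=I-T,\qquad x(\alpha)=x-\alpha Vx\in K\quad(x\in K,\ 0\le\alpha\le1).$$

Mann's algorithm [8] starts from any $x_0\in K$ and sets

$$x_{n+1}=x_n(\alpha_n)=x_n-\alpha_nv_n,\qquad v_n=Vx_n. \tag{1.3}$$

If $\mathrm{Fix}(T)\neq\emptyset$, the classical condition $\sum\alpha_n(1-\alpha_n)=\infty$ ensures weak convergence [10]. Magnanti and Perakis [7] proposed to determine $\alpha_n$ by minimizing a potential instead. For other line searches, see [4, 6]. Given $\beta>0$, two of their potentials are

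$$\begin{aligned}
g_1^x(\alpha)&=\|V(x(\alpha))\|^2-\beta\alpha^2\|Vx\|^2,\\
g_2^x(\alpha)&=\|V(x(\alpha))\|^2-\beta\alpha(1-\alpha)\|Vx\|^2.
\end{aligned}$$

Both are continuous in $\alpha$, so one can take

$$\alpha_n\in\operatorname*{arg\,min}_{0\le\alpha\le c}\,g_1^{x_n}(\alpha),\quad\text{with } c\in(0,1)\text{ fixed}, \tag{1.4}$$

or

$$\alpha_n\in\operatorname*{arg\,min}_{0\le\alpha\le 1}\,g_2^{x_n}(\alpha). \tag{1.5}$$

Xu [11, Theorem 3.3] showed that, under either rule, $\{x_n\}$ converges weakly to a fixed point of $T$ whenever one exists. His proof uses auxiliary quotients $A_nx^*$ from [7] to formulate a convergence criterion, condition (A), whose sufficiency rests on the demiclosedness principle and Opial's property. It then derives a separate residual estimate for each potential. Finally, it verifies the criterion by contradiction, finding in each case the limit of $\{\alpha_n\}$ under the assumption that $\lim\|v_n\|>0$.

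In this paper the quotients, the criterion, the two estimates and the two arguments by contradiction are replaced by one chain of inequalities, (3.2) below. The asymptotic behavior of $\{\alpha_n\}$ plays no part. The only outside facts needed are that bounded sequences in $H$ have weakly convergent subsequences and that $K$ is weakly closed.

## 2. Some Properties of a Mann Step

The following inequalities are standard. For the last two, compare [11, Lemmas 2.2 and 3.1].

**Lemma 2.1.** *Let $T:K\to K$ be nonexpansive. For $x,y\in K$, $p\in\mathrm{Fix}(T)$ and $\alpha\in[0,1]$,*

$$\|Vx-Vy\|^2\le2\langle Vx-Vy,x-y\rangle, \tag{2.1}$$

$$\|x(\alpha)-p\|^2\le\|x-p\|^2-\alpha(1-\alpha)\|Vx\|^2, \tag{2.2}$$

$$\|V(x(\alpha))\|\le\|Vx\|. \tag{2.3}$$

*Proof.* Expanding $\|(x-y)-(Vx-Vy)\|^2\le\|x-y\|^2$ gives (2.1). For (2.2), apply (2.1) with $y=p$ to the middle term of

$$\|x(\alpha)-p\|^2=\|x-p\|^2-2\alpha\langle Vx,x-p\rangle+\alpha^2\|Vx\|^2.$$

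Lastly, $u=x(\alpha)$ lies on the segment from $x$ to $Tx$, so

$$\|u-Tu\|\le\|u-Tx\|+\|Tx-Tu\|\le\|u-Tx\|+\|x-u\|=\|x-Tx\|.\qquad\blacksquare$$

## 3. Convergence of the Potential Optimization Method

Under rule (1.5), put $c=\frac12$. Under either rule, put $\mu=\beta/(1-c)$ and write the potential as

$$g^x(\alpha)=\|V(x(\alpha))\|^2-\beta h(\alpha)\|Vx\|^2,$$

where $h(\alpha)=\alpha^2$ on the search interval $S=[0,c]$, or $h(\alpha)=\alpha(1-\alpha)$ on $S=[0,1]$. Then

$$c\in S,\qquad h(c)=c^2,\qquad \beta h(\alpha)\le\mu\,\alpha(1-\alpha)\quad(\alpha\in S). \tag{3.1}$$

The last inequality holds for the first rule because $(1-c)\alpha^2\le(1-\alpha)\alpha$ on $[0,c]$, and for the second because $\beta\le\mu$.

**Theorem 3.1** (Xu [11]). *Let $K$ be a closed convex subset of a Hilbert space, and let $T:K\to K$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Let $\beta>0$ and $x_0\in K$. Then the sequence $\{x_n\}$ defined by* (1.3), *with rule* (1.4) *or rule* (1.5), *converges weakly to a fixed point of $T$.*

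*Proof.* For $p\in\mathrm{Fix}(T)$, define the energy

$$E_n(p)=\|v_n\|^2+\mu\|x_n-p\|^2.$$

Then

$$\begin{aligned}
E_{n+1}(p)&\le g^{x_n}(\alpha_n)+\mu\|x_n-p\|^2&&\text{by (2.2) and (3.1)}\\
&\le g^{x_n}(c)+\mu\|x_n-p\|^2&&\text{by the choice of }\alpha_n\\
&\le E_n(p)-\beta c^2\|v_n\|^2&&\text{by (2.3) and }h(c)=c^2.
\end{aligned}\tag{3.2}$$

Hence the nonnegative sequence $\{E_n(p)\}$ converges, $\{x_n\}$ is bounded, and $v_n\to0$ in norm.

Let $z$ be the weak limit of a subsequence $\{x_{n_j}\}$. Then $z\in K$, and (2.1) gives

$$\|Vz\|^2=\lim_j\|v_{n_j}-Vz\|^2\le2\lim_j\langle v_{n_j}-Vz,\,x_{n_j}-z\rangle=0.$$

Thus every weak cluster point of $\{x_n\}$ is a fixed point. If $z$ and $w$ are two such points, the sequence

$$E_n(z)-E_n(w)=\mu\langle 2x_n-z-w,\,w-z\rangle$$

therefore converges. Its limit is $-\mu\|z-w\|^2$ along a subsequence with weak limit $z$, and $\mu\|z-w\|^2$ along one with weak limit $w$. So $z=w$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and converges weakly to it. $\blacksquare$

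The comparison of $\alpha_n$ with $c$ or $\frac12$ already occurs in [11, Lemma 3.2]. The second paragraph of the proof writes out the usual Hilbert space arguments behind the results of Browder [2] and Opial [9]. Energies combining a residual and a distance are familiar in the study of Mann-type methods (see, e.g., [1]), and (3.2) follows the pattern of majorization–minimization [5]. The simplification comes from the first line of (3.2): up to a term independent of $\alpha$, both potentials majorize such an energy.

The same inequality also yields a rate, for which we claim no priority.

**Corollary 3.2.** *Under the hypotheses of Theorem* 3.1, *for every $p\in\mathrm{Fix}(T)$ and $n\ge0$,*

$$(n+1)\|v_n\|^2\le\sum_{j=0}^\infty\|v_j\|^2\le\frac{\|v_0\|^2}{\beta c^2}+\frac{\|x_0-p\|^2}{c^2(1-c)},$$

*where $c=\frac12$ for rule* (1.5). *Moreover, $\|v_n\|=o(n^{-1/2})$.*

*Proof.* Summing (3.2) gives the second inequality. By (2.3), $\{\|v_n\|\}$ is nonincreasing. This gives the first inequality, and also $n\|v_n\|^2\le2\sum_{j\ge n/2}\|v_j\|^2\to0$. $\blacksquare$

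**Remark 3.3.** The proofs use only that $\alpha_n\in S$ and $g^{x_n}(\alpha_n)\le g^{x_n}(c)$. It is therefore enough to minimize the potential over any finite subset of $S$ that contains $c$.

**Remark 3.4.** Weak convergence cannot be replaced by norm convergence in Theorem 3.1. Take rule (1.4) with $c=\frac12$ and $\beta>8$. Since $V$ is $2$-Lipschitzian, (2.3) shows that, for $0\le\alpha<\frac12$ and $Vx\ne0$,

$$\|V(x(\tfrac12))\|^2-\|V(x(\alpha))\|^2\le4(\tfrac12-\alpha)\|Vx\|^2<\beta(\tfrac14-\alpha^2)\|Vx\|^2.$$

The rule thus selects $\alpha_n=\frac12$ whenever $v_n\neq0$, so $x_n=(\frac{I+T}{2})^nx_0$. Genel and Lindenstrauss [3] constructed a nonexpansive self-mapping of a bounded closed convex subset of Hilbert space (which necessarily has a fixed point), and a starting point, for which this sequence does not converge in norm.

## 4. An Application to Variational Inequalities

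We conclude by recovering [11, Theorem 4.1]. Given $\nu>0$, a mapping $f:K\to H$ is called $\nu$-inverse strongly monotone if

$$\langle f(x)-f(y),x-y\rangle\ge\nu\|f(x)-f(y)\|^2,\quad x,y\in K. \tag{4.1}$$

**Theorem 4.1.** *Suppose that $f$ satisfies* (4.1) *and that the VIP* (1.1) *has a solution. Let $0<\lambda\le2\nu$ and $T=P_K(I-\lambda f)$. For any $\beta>0$ and $x_0\in K$, the sequence* (1.3), *with rule* (1.4) *or rule* (1.5), *converges weakly to a solution of* (1.1), *and $\|x_n-Tx_n\|=o(n^{-1/2})$.*

*Proof.* A point $p\in K$ equals $P_Ku$ if and only if $\langle u-p,x-p\rangle\le0$ for all $x\in K$. Taking $u=p-\lambda f(p)$ identifies $\mathrm{Fix}(T)$ with the solution set of (1.1). Since $P_K$ is nonexpansive, (4.1) yields

$$\|Tx-Ty\|^2\le\|x-y-\lambda(f(x)-f(y))\|^2\le\|x-y\|^2-\lambda(2\nu-\lambda)\|f(x)-f(y)\|^2.$$

So $T$ is nonexpansive, and Theorem 3.1 and Corollary 3.2 apply. $\blacksquare$
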